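# Local minimizers of the quasi-optimality function in multi-parameter Tikhonov regularization: the exponent of the logarithmic loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Tikhonov regularization with one parameter, Raus and Hämarik showed that some local minimizer of the quasi-optimality function gives an error within a factor $O(\ln\kappa)$ of the best error bound, where $\kappa$ is the ratio of the ends of the search interval. We determine how far this result extends to $d\ge2$ quadratic penalties, one of which is the squared norm. We use the norm of the discrete gradient on a geometric grid with fixed ratio $q\in[1/2,1)$. The reference error is the smallest error level achieved simultaneously at a grid point and at its $d$ successors. For two parameters the worst-case factor has exact order $(\ln\kappa)^{3/2}$. For $d\ge3$ it has order $(\ln\kappa)^{d-1/2}$ up to a factor $O((\ln\ln\kappa)^2)$. The lower bounds come from matrix problems, depending on the grid, which have exact data and only one local minimizer. If the reference error is taken at a single grid point, no finite factor exists.

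## 1. Introduction

Let $A,L_1,\dots,L_{d-1}$, $d\ge2$, be bounded linear operators from a real Hilbert space $H$ into Hilbert spaces. A solution $u_*$ of $Au=f_*$ is to be recovered from data $f$ whose noise level is unknown. For $\gamma=(\alpha,\beta)\in(0,\infty)\times(0,\infty)^{d-1}$, the multi-parameter Tikhonov approximation $u_\gamma$ minimizes
$$
\|Au-f\|^2+\alpha\|u\|^2+\sum_{i=1}^{d-1}\beta_i\|L_iu\|^2 .
$$
Thus
$$
u_\gamma=(\alpha I+S_\beta)^{-1}A^*f,\qquad S_\beta:=A^*A+\sum_i\beta_iL_i^*L_i .
$$
Writing $u_\gamma^+$ for the approximation computed from $f_*$, we put
$$
e(\gamma):=\|u_\gamma-u_*\|,\qquad e_1(\gamma):=\|u^+_\gamma-u_*\|+\|u_\gamma-u^+_\gamma\|\ge e(\gamma).
$$

In an ill-posed problem, no parameter choice that ignores the noise level converges for all data [1]. For one parameter, Raus and Hämarik [9, 10] found a guarantee that nevertheless holds for every operator, solution and noise: among the local minimizers of the quasi-optimality function, one has error at most a logarithmic factor times $\min e_1$. Their Q-curve and area rules are methods for finding this minimizer. Such a reduction would be especially useful with several parameters, where the search grid is large.

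We show that the logarithmic guarantee fails already for two parameters, and we find what replaces it. Suppose that each parameter runs through a geometric sequence with fixed ratio $q\in[1/2,1)$, whose first and last terms have ratio $\kappa$. Let $C(\Omega)$ be the worst-case loss of the best local minimizer on this grid $\Omega$. The loss is measured against the smallest error level achieved at a grid point together with its successors; see (3). As $\kappa\to\infty$,
$$
C(\Omega)\asymp(\ln\kappa)^{3/2}\qquad(d=2),
$$
$$
(\ln\kappa)^{d-1/2}\lesssim C(\Omega)\lesssim(\ln\kappa)^{d-1/2}(\ln\ln\kappa)^2\qquad(d\ge3),
$$
with constants depending on $q$ and $d$. Our examples have a single local minimizer, so the lower bound applies to every rule that chooses among local minimizers. They are constructed for the given grid, and their $\|A\|^2$ is much larger than the largest $\alpha$ in it.

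Section 2 recalls the known results and defines the quantities under study. Section 3 proves the upper bounds through an inequality for coloured walks in Hilbert space. Section 4 constructs the examples, and Section 5 discusses the consequences.

## 2. Heuristic choice of one and of several parameters

### 2.1. The case of one parameter

Without the operators $L_i$, the quasi-optimality criterion [11] minimizes one of the functions
$$
\psi_{\rm Q}(\alpha)=\alpha\left\|\frac{du_\alpha}{d\alpha}\right\|,\qquad \psi_{\rm QD}(\alpha)=\frac{\|u_\alpha-u_{q\alpha}\|}{1-q}.
$$
Error estimates for the global minimizer require assumptions on the noise; see [7], and [2] for spectral cut-off. For the set $L_{\min}$ of local minimizers of $\psi_{\rm Q}$ on any grid $\alpha_j=\alpha_0q^j$, $0\le j\le N$, it is proved in [9, Theorem 1] and [10, Theorem 3] that
$$
\min_{\alpha\in L_{\min}}e(\alpha)\le q^{-1}\Big(1+c_q\ln\frac{\alpha_0}{\alpha_N}\Big)\min_{\alpha_N\le\alpha\le\alpha_0}e_1(\alpha),
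\qquad c_q=\frac{q^{-1}-1}{\ln q^{-1}}. \tag{1}
$$
The version for $\psi_{\rm QD}$ is [10, Remark 6]. The proof descends from the best parameter to a local minimizer and adds up the lengths of the steps. We borrow the idea of this descent.

### 2.2. The case of several parameters

Known methods for several parameters include the L-hypersurface [3], methods based on one-parameter subproblems [4], the discrepancy principle [8], and its combination with quasi-optimality [5]. We know of no earlier counterpart of (1).

We use the grid
$$
\Omega=\{(\alpha_0q^j,\ \beta_1^0q^{y_1},\dots,\beta_{d-1}^0q^{y_{d-1}}):\ 0\le j\le N,\ 0\le y_i<M_i\},\qquad 0<q<1,
$$
and identify its points with their integer indices $(j,y)$. Put
$$
M:=M_1\cdots M_{d-1},\qquad n:=1+\log_2(\alpha_0/\alpha_N).
$$
The *successors* $\gamma^{(1)},\dots,\gamma^{(d)}$ of $\gamma$ are obtained by multiplying one coordinate by $q$. They may lie just outside $\Omega$. The $d$-parameter form of $\psi_{\rm QD}$ is
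$$
\psi(\gamma):=\frac1{1-q}\Big(\sum_{i=1}^d\|u_\gamma-u_{\gamma^{(i)}}\|^2\Big)^{1/2}. \tag{2}
$$
Two points of $\Omega$ are *neighbours* if one is a successor of the other. From now on, $L_{\min}$ is the set of points of $\Omega$ that have no neighbour with a strictly smaller value of $\psi$.

Let
$$
\bar e(\gamma):=\max\{e(\gamma),e(\gamma^{(1)}),\dots,e(\gamma^{(d)})\}.
$$
We denote by $C(\Omega)$ the smallest constant such that
$$
\min_{\gamma\in L_{\min}}e(\gamma)\le C(\Omega)\min_{\gamma\in\Omega}\bar e(\gamma) \tag{3}
$$
for all operators, solutions and data. For one parameter $\bar e\le q^{-1}e_1$, so (3) gives an estimate of type (1). For several parameters the successors cannot be left out: Theorem 8 shows that no finite constant works with $e_1$ in place of $\bar e$.

Adding up the steps of a descent, as in [9, 10], gives $C(\Omega)\le1+2\sqrt d\,|\Omega|$. On the grids of the introduction this has order $(\ln\kappa)^d$.

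## 3. Error estimates for the local minimizers

We first replace Tikhonov approximations by spectral cut-offs. For $\tau>0$ let
$$
v_{\tau,\beta}:=F_\tau(S_\beta)A^*f,\qquad F_\tau(\lambda):=\begin{cases}1/\lambda,&\lambda\ge\tau,\\0,&\lambda<\tau.\end{cases}
$$

**Lemma 1.** *If $\gamma=(\alpha,\beta)$ and $\alpha\le\tau\le2\alpha$, then $\|u_\gamma-v_{\tau,\beta}\|\le3\psi(\gamma)$.*

*Proof.* The difference $|(\lambda+\alpha)^{-1}-F_\tau(\lambda)|$ equals $\alpha/(\lambda(\lambda+\alpha))$ for $\lambda\ge\tau$ and $1/(\lambda+\alpha)$ for $\lambda<\tau$. In both cases it is at most
$$
\frac{3\alpha}{(\lambda+\alpha)^2}\le\frac3{1-q}\Big(\frac1{\lambda+q\alpha}-\frac1{\lambda+\alpha}\Big).
$$
The spectral theorem for $S_\beta$ gives the assertion. ∎

We call a finite family of vectors a *chain* if it can be ordered so that its successive differences are pairwise orthogonal. A subfamily of a chain is a chain. For fixed $\beta$, any finite family of the vectors $v_{\tau,\beta}$ is a chain. Below, $|E|$ denotes the Lebesgue measure of $E\subset\mathbb R$.

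**Lemma 2.** *Any three elements of a chain satisfy*
$$
\|v-v''\|^2\le\|v-v'\|^2+\|v'-v''\|^2. \tag{4}
$$
*For each unit vector $h$ there is a measure $B$ on $\mathbb R$, without atoms and of mass at most $1$, such that*
$$
|E|^2\le\|v-v'\|^2B(E) \tag{5}
$$
*for all $v,v'$ in the chain and all Borel sets $E$ lying between $\langle v,h\rangle$ and $\langle v',h\rangle$.*

*Proof.* Let $w_i$ be the nonzero successive differences. Then $\|v-v'\|^2$ is the sum of $\|w_i\|^2$ over the differences between $v$ and $v'$. This gives (4).

Let $J_i$ be the interval between the values of $\langle\cdot,h\rangle$ at the two ends of $w_i$, so that $|J_i|=|\langle w_i,h\rangle|$. Define
$$
B(E):=\sum_i\frac{|E\cap J_i|\,|J_i|}{\|w_i\|^2}.
$$
Bessel's inequality gives $B(\mathbb R)\le1$. In (5), the set $E$ is covered by the intervals $J_i$ of the differences between $v$ and $v'$. Summing over these $i$, we get
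$$
|E|^2\le\Big(\sum|E\cap J_i|\Big)^2\le\sum\|w_i\|^2\sum\frac{|E\cap J_i|^2}{\|w_i\|^2}\le\|v-v'\|^2B(E).\qquad∎
$$

A *coloured walk* is a finite sequence $v_0,v_1,\dots$ with $\|v_{i+1}-v_i\|\le1$, whose terms are coloured so that the terms of each colour form a chain. They need not occur in the order of that chain. The *displacement* of a segment of the walk is the distance between its ends. A segment is *closed* if its ends have the same colour.

The next lemma passes from closed segments to the whole walk. Its proof uses a random splitting modelled on quicksort [6].

**Lemma 3.** *Let $g:(0,\infty)\to[0,\infty)$ be nondecreasing, with $g(x)/\sqrt x$ nonincreasing. Suppose that in a coloured walk every closed segment with $\ell\ge1$ steps and $m$ colours has displacement at most $g(\ell/m)\sqrt{m\ell}$. If the whole walk has $\ell_0\ge1$ steps and $m_0$ colours, then its displacement $\Delta$ satisfies*
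$$
\Delta\le\Big(2+\sqrt{13}\,g\big(\sqrt{\ell_0/m_0}\big)\Big)\sqrt{m_0\ell_0}.
$$

*Proof.* Since $\Delta\le\ell_0$, we may assume $\ell_0\ge m_0$ and $\Delta>0$. Put $x=\sqrt{\ell_0/m_0}$ and $k=\lceil x\rceil\le2x$. Let $h=(v_{\ell_0}-v_0)/\Delta$ and $\varphi_i=\langle v_i,h\rangle$. We estimate the length $\Delta$ of the interval $(\varphi_0,\varphi_{\ell_0})$.

*Refinement of the colours.* For each colour take the measure $B$ of Lemma 2 and divide $\mathbb R$ into at most $k$ intervals of $B$-measure at most $1/k$. The *letter* of an index $i$ is its colour together with the interval containing $\varphi_i$. For a letter $a$, let $B_a$ be the restriction of $B$ to its interval. There are at most $km_0$ letters, and
$$
B_a(\mathbb R)\le1/k,\qquad \sum_aB_a(\mathbb R)\le m_0. \tag{6}
$$
For two terms with letter $a$, inequality (5) holds with $B_a$.

A *return* $R$ is a segment between two consecutive occurrences of a letter $a(R)$. Let $\ell(R)$ be its number of steps and $\mu(R)$ its number of different letters. We say that $R$ *crosses* $z$ if $z$ lies between the values of $\varphi$ at its ends.

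*Random splitting.* Start with the index interval $I=\{0,\dots,\ell_0\}$. Choose one of its different letters uniformly at random, and let $s\le t$ be the first and last occurrences of that letter in $I$. Call $[s,t]$ a *block*, and *select* the returns of this letter inside the block. Repeat independently on the two children $I\cap(-\infty,s)$ and $I\cap(t,\infty)$, if they are nonempty.

The blocks partition the indices. Hence the selected returns satisfy $\sum\ell(R)\le\ell_0$.

Suppose that $I$ has $\mu$ letters. Ordering them by first occurrence shows that the number of letters in the left child is uniform on $\{0,\dots,\mu-1\}$. Ordering by last occurrence gives the same for the right child. Since $1+\frac2\mu\sum_{i<\mu}i=\mu$, induction shows that the expected number of blocks in $I$ is $\mu$. For the whole walk it is at most $km_0$.

*Assignment of levels.* Let $z\in(\varphi_0,\varphi_{\ell_0})$ differ from all $\varphi_i$. We say that $I$ *straddles* $z$ if $\varphi_{\min I}<z<\varphi_{\max I}$. Starting from the whole interval, we search as follows. At an interval that straddles $z$ and has block $[s,t]$:

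- If $\varphi_s<z<\varphi_t$, assign $z$ to a selected return in this block that crosses $z$ and has the least $\mu(R)$, taking the first in case of a tie. Then stop.
- If $\varphi_s>z$, pass to the left child.
- Otherwise $\varphi_t<z$, and we pass to the right child.

The child in question is nonempty. If it does not straddle $z$, we stop without assigning $z$. In that case $z$ belongs to $(\varphi_{s-1},\varphi_s)$ or to $(\varphi_t,\varphi_{t+1})$. These intervals have length at most $1$ and correspond to steps joining two blocks. Let $E_R$ be the set of levels assigned to $R$, a finite union of intervals. We obtain
$$
\Delta\le km_0+\mathbb E\sum_R|E_R|, \tag{7}
$$
where sums over $R$ run over the selected returns.

*The weight assigned to one letter.* We claim that for each fixed level $z$ and letter $a$,
$$
\mathbb E\sum_{R:\,a(R)=a}\mu(R)\,\mathbf 1_{\{z\in E_R\}}\le12. \tag{8}
$$
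Let $I_0\supset I_1\supset\cdots$ be the straddling intervals visited by the search, and let $\mu_i$ be the number of letters in $I_i$. Let $X_i$ be the minimum of $\mu(R)/\mu_i$ over all returns of $a$ that lie in $I_i$ and cross $z$. Put $X_i=2$ if there is no such return, or if the search stopped before step $i$. The sequence $X_i$ is nondecreasing and takes values in $(0,1]\cup\{2\}$.

Condition on the search up to $I_i$. If $X_i=2$, step $i$ contributes nothing to (8). Suppose that $X_i\le1$. The letter $a$ is chosen with probability $1/\mu_i$, so the expected contribution of this step is at most $X_i$.

Each child has more than $3\mu_i/4$ letters with probability less than $1/4$. Thus, with probability at least $1/2$, neither child does, and then $X_{i+1}\ge4X_i/3$. The conditional expectation of $X_{i+1}-X_i$ is therefore at least $X_i/6$. The total increase of the sequence is at most $2$, which proves (8).

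Integrating (8) against $B_a$ and using (6), we get
$$
\mathbb E\sum_R\mu(R)B_{a(R)}(E_R)\le12m_0. \tag{9}
$$

*Summation.* Consider a selected return with $\ell$ steps and $m\le\mu(R)$ colours. It is closed, so (5) and the hypothesis give
$$
|E_R|^2\le g(\ell/m)^2\,m\ell\,B_{a(R)}(E_R).
$$
If $\ell/m\le x$, this is at most $g(x)^2\ell\,\mu(R)B_{a(R)}(E_R)$. If $\ell/m>x$, then $g(\ell/m)^2m\le g(x)^2\ell/x$, and (6) bounds it by $g(x)^2\ell^2/x^2$. In both cases
$$
|E_R|\le g(x)\sqrt{\ell(R)}\,\Big(\mu(R)B_{a(R)}(E_R)+\frac{m_0}{\ell_0}\ell(R)\Big)^{1/2}.
$$
The inequalities of Cauchy–Schwarz and Jensen, together with (9), give
$$
\mathbb E\sum_R|E_R|\le g(x)\sqrt{13m_0\ell_0}.
$$
Since $km_0\le2\sqrt{m_0\ell_0}$, the assertion follows from (7). ∎

Put $g_0(x):=\max\{4,\ln x\}^2$. This function has the monotonicity properties required in Lemma 3.

**Lemma 4.** *Let a coloured walk have $\ell\ge1$ steps, $m$ colours and displacement $\Delta$.*

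1. *If the colours are integers and consecutive colours differ by at most $1$, then $\Delta\le8\sqrt{m\ell}$.*
2. *In general, $\Delta\le g_0(\ell/m)\sqrt{m\ell}$.*

*Proof.* 1. We show by induction on $\ell$ that a closed segment with $\ell$ steps and $m$ colours has squared displacement at most $2m\ell$. This is clear for $\ell\le1$. If the colour of the ends also occurs inside the segment, split it there and use (4).

Otherwise all inner colours lie on one side of the end colour. Removing the first and last steps then leaves a closed segment with $\ell-2$ steps and $m-1$ colours. By Cauchy–Schwarz, the displacement is at most
$$
2+\sqrt{2(m-1)(\ell-2)}\le\sqrt{2m\ell}.
$$
Now apply Lemma 3 with $g\equiv\sqrt2$, and note that $2+\sqrt{26}<8$.

2. Let $c$ be the maximum, over all segments with at least one step, of the displacement divided by $g_0(\ell/m)\sqrt{m\ell}$. Here $\ell$ and $m$ refer to the segment. Take a maximizing segment and put $x=\ell/m$.

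If $x\le\exp(8)$, the trivial bound $\ell$ for the displacement gives
$$
c\le\frac{\sqrt x}{g_0(x)}\le\frac{\exp(4)}{64}<1.
$$
If $x>\exp(8)$, then $g_0(x)>64$ and $g_0(\sqrt x)=g_0(x)/4$. Lemma 3, applied to this segment with $g=cg_0$, gives
$$
c\le\frac1{32}+\frac{\sqrt{13}}4c,
$$
and again $c<1$. ∎

**Theorem 5.** *For every grid $\Omega$,*
$$
C(\Omega)\le16\sqrt d\;G\,\frac{M\sqrt n}{1-q},\qquad
G:=\begin{cases}8,&d=2,\\ \max\{4,\ln n\}^2,&d\ge3.\end{cases}
$$

*Proof.* Let $\gamma_*$ minimize $\bar e$ on $\Omega$. By the triangle inequality,
$$
\psi_*:=\psi(\gamma_*)\le\frac{2\sqrt d}{1-q}\,\bar e(\gamma_*). \tag{10}
$$
If $\psi_*=0$, then $\gamma_*\in L_{\min}$ and there is nothing to prove. Otherwise, move to a neighbour with smaller $\psi$ for as long as possible. This path ends at some $\hat\gamma\in L_{\min}$, and $\psi\le\psi_*$ along it. By (2), consecutive approximations on the path differ by at most $\psi_*$.

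To a point $(\alpha,\beta)$ of the path attach the cell $(\tau,\beta)$, where
$$
\tau=2^{-i}\alpha_0,\qquad i=\lfloor\log_2(\alpha_0/\alpha)\rfloor .
$$
Then $\alpha\le\tau<2\alpha$, and there are at most $n$ cells for each $\beta$. By Lemma 1, the vectors $v_{\tau,\beta}$ of consecutive cells differ by at most $7\psi_*$.

Erase loops from the sequence of cells, so that no cell occurs twice. The vectors $v_{\tau,\beta}/(7\psi_*)$, coloured by the index $y$ of $\beta$, form a coloured walk with $m\le M$ colours and at most $nm$ steps. For $d=2$, consecutive colours are integers differing by at most $1$. By Lemma 4 the displacement is at most $GM\sqrt n$. Using Lemma 1 at both ends, we obtain
$$
e(\hat\gamma)\le\bar e(\gamma_*)+(6+7GM\sqrt n)\,\psi_*.
$$
The theorem follows from (10) and $G\ge8$. ∎

**Remark 6.** Suppose that $q\ge1/2$ and that $A^*A$ and all $L_i^*L_i$ commute. For such problems (3) holds with the constant $1+10d\sqrt{|\Omega|}/(1-q)$.

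To see this, use the joint spectral variables $(\lambda,b)$ of these operators, with $\lambda>0$ because $A^*f\perp\mathcal N(A)$. Then $u_\gamma$ is obtained from $A^*f$ by the multiplier $h_\gamma/\lambda$, where
$$
h_\gamma=\frac{\lambda}{\lambda+\alpha+\beta\cdot b},\qquad
\sum_i(h_{\gamma^{(i)}}-h_\gamma)\ge(1-q)h_\gamma(1-h_\gamma).
$$
Along the descent path, $h_\gamma$ either stays on one side of $1/2$ or takes a value in $[1/3,2/3]$. Hence $|h_{\hat\gamma}-h_{\gamma_*}|\le5\max h_\gamma(1-h_\gamma)$, with the maximum over the path. Squaring, replacing the maximum by a sum and integrating gives
$$
\|u_{\hat\gamma}-u_{\gamma_*}\|^2\le25d\,|\Omega|\,\psi_*^2,
$$
and (10) gives the stated constant. In particular, for fixed $q$ a single logarithm suffices in commuting two-parameter problems.

## 4. Problems with one inaccurate local minimizer

Without commutativity, the dependence on $\beta$ is almost unrestricted. We can prescribe for each $\beta$ a one-parameter Tikhonov path with its own data and its own initial guess.

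**Lemma 7.** *Let $D$ be symmetric and positive definite on a finite-dimensional space $H_0$. Let $\mathcal A\subset(0,\infty)$ and $\mathcal B\subset(0,\infty)^{d-1}$ be compact, and let $a,b:\mathcal B\to H_0$ be continuous. For each $\varepsilon>0$ there exist a finite-dimensional space $H\supset H_0$, an invertible matrix $A$, matrices $L_i$ and $u_*\in H$ such that, for the exact data $f=Au_*$,*
$$
\big\|u_{(\alpha,\beta)}-u_*-(D+\alpha I)^{-1}\big(a(\beta)+\alpha b(\beta)\big)\big\|<\varepsilon
\qquad(\alpha\in\mathcal A,\ \beta\in\mathcal B).
$$

*Proof.* Each of the families
$$
\frac1{1+\theta\cdot\beta},\qquad \frac{\theta\cdot\beta}{1+\theta\cdot\beta},\qquad\theta\in(0,\infty)^{d-1},
$$
spans a dense subspace of the continuous functions on $\mathcal B$. Indeed, suppose that a signed measure annihilates one of the families. Expansion for small $\theta$ shows that it annihilates all monomials of positive degree. Its product with the positive function $\beta_1$ then annihilates all polynomials, so the measure is zero. We may therefore assume that $a$ and $b$ are finite sums
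$$
b(\beta)=\sum_{k\in\mathcal I}\frac{c_k}{1+t_k},\qquad
a(\beta)=\sum_{k\in\mathcal J}\frac{t_kc_k}{1+t_k},\qquad t_k=\theta_k\cdot\beta,\quad c_k\in H_0,
$$
with disjoint index sets $\mathcal I,\mathcal J$.

Let $H_1$ consist of one copy of $\mathbb R^2$ for each index $k$. On this copy define
$$
W=\begin{pmatrix}1&-1\\-1&2\end{pmatrix},\qquad
V_\beta=\sum_i\beta_iV_i=\begin{pmatrix}0&0\\0&t_k\end{pmatrix},
$$
so that
$$
(W+V_\beta)^{-1}=\frac1{1+t_k}\begin{pmatrix}2+t_k&1\\1&1\end{pmatrix}.
$$
Let $p\in H_1$ have the components $(1,0)^T$ for $k\in\mathcal I$ and zero otherwise. Let $r\in H_1$ have the components $(0,1)^T$ for $k\in\mathcal J$ and zero otherwise. Let $Q:H_1\to H_0$ map the first basis vector of the $k$th copy to zero and the second to $c_k$. Then
$$
V_\beta p=0,\qquad Q(W+V_\beta)^{-1}(\alpha p+V_\beta r)=a(\beta)+\alpha b(\beta). \tag{11}
$$

For large $\nu$, define on $H=H_0\oplus H_1$
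$$
A^*A=\begin{pmatrix}D&\nu Q\\ \nu Q^*&\nu^3W\end{pmatrix},\qquad
L_i^*L_i=\begin{pmatrix}0&0\\0&\nu^3V_i\end{pmatrix},\qquad
u_*=\begin{pmatrix}0\\ \nu^2p+\nu^{-1}r\end{pmatrix}.
$$
The first matrix is positive definite for large $\nu$, because its Schur complement is $D-\nu^{-1}QW^{-1}Q^*$. We take $A$ and $L_i$ to be the symmetric square roots.

Write $u_\gamma-u_*=(\zeta,\nu^{-1}\xi)$. The error equation
$$
(\alpha I+S_\beta)(u_\gamma-u_*)=-\Big(\alpha I+\sum_i\beta_iL_i^*L_i\Big)u_*
$$
becomes
$$
(D+\alpha I)\zeta+Q\xi=0,
$$
$$
\nu^{-1}Q^*\zeta+(W+V_\beta+\alpha\nu^{-3}I)\xi=-\alpha p-V_\beta r-\alpha\nu^{-3}r.
$$
As $\nu\to\infty$, this system converges uniformly on $\mathcal A\times\mathcal B$ to an invertible block triangular system. Hence $\xi\to-(W+V_\beta)^{-1}(\alpha p+V_\beta r)$ uniformly. It follows that $\nu^{-1}\xi\to0$, and by (11) that $\zeta\to(D+\alpha I)^{-1}(a+\alpha b)$. ∎

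We use this freedom to make the descent sweep back and forth over the range of $\alpha$. Every sweep adds the same vector to the error.

**Theorem 8.** *Let $d\ge2$, $1/2\le q<1$ and $\alpha_0\ge2\alpha_N$. For every such grid $\Omega$ and every $\varepsilon>0$ there is a finite-dimensional problem, with invertible $A$ and exact data, for which $L_{\min}$ consists of one point $\hat\gamma$ and*
$$
e(\hat\gamma)>\frac{2^{1-d}}9\,\frac{M\sqrt n}{1-q}\,\min_\Omega\bar e,
\qquad
e(\hat\gamma)>\varepsilon^{-1}\min_\Omega e_1. \tag{12}
$$

*Proof.* We construct the desired errors in $\ell^2(\mathbb Z)$ and then apply Lemma 7.

*One sweep.* Put $\lambda_k=\alpha_0q^k$ for $k\in\mathbb Z$, and
$$
w_j(k):=\frac{\lambda_k}{\lambda_k+\alpha_j}-\frac{\lambda_k}{\lambda_k+\alpha_0},\qquad0\le j\le N+1.
$$
These sequences decay exponentially in $|k|$, and $w_0=0$. Moreover, $w_{j+1}(k)-w_j(k)=\sigma_{k-j}$, where
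$$
\sigma_k=\frac{q^{k-1}}{q^{k-1}+1}-\frac{q^k}{q^k+1}=\frac{(1-q)q^k}{(q^k+q)(q^k+1)}.
$$
We have $\sigma_k=\sigma_{1-k}$, $\sum_k\sigma_k=1$ and $0<\sigma_k\le(1-q)/(1+\sqrt q)^2$. Thus all steps $w_{j+1}-w_j$ have the same length $s$, and $s^2\le(1-q)/2$.

For $0\le k\le N$,
$$
w_N(k)=\frac{(\alpha_0-\alpha_N)\lambda_k}{(\lambda_k+\alpha_N)(\lambda_k+\alpha_0)}\ge\frac{\alpha_0-\alpha_N}{2(\alpha_0+\alpha_N)}\ge\frac16.
$$
The assumptions also give $n\le2N\log_2(1/q)\le4N(1-q)$. Therefore
$$
\frac{\|w_N\|^2}{s^2}\ge\frac{N}{18(1-q)}\ge\frac{n}{72(1-q)^2}. \tag{13}
$$

*Joining the sweeps.* The box $\{z\in\mathbb Z^{d-1}:0\le z_i<\lceil M_i/2\rceil\}$ has $K\ge2^{1-d}M$ points. Traverse it row by row in alternating directions, obtaining $z_0=0,z_1,\dots,z_{K-1}$, where consecutive points differ by $1$ in one coordinate. If $\lfloor y/2\rfloor=z_l$ coordinatewise, put
$$
U(j,y):=\begin{cases}l\,w_N+w_j,&l\text{ even},\\ (l+1)w_N-w_j,&l\text{ odd}.\end{cases}
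$$
If $\lfloor y/2\rfloor$ is outside the box, which can happen for successors outside $\Omega$, put $U(j,y)=w_j$. Let $\omega(y)=\pm1$ be the coefficient of $w_j$ in $U(j,y)$.

Put $j_l=N$ for even $l$ and $j_l=0$ for odd $l$. Then $U(j_l,2z_l)=(l+1)w_N$, and
$$
U(j_l,2z_l)=U(j_l,2z_{l+1})\qquad(l<K-1). \tag{14}
$$Let $\Psi(j,y)$ be the sum of the squared distances from $U(j,y)$ to the values of $U$ at the successors. With $\mathbf e_i$ denoting the unit coordinate vectors,
$$
\Psi(j,y)=s^2+\sum_{i:\,y_i\text{ odd}}\|U(j,y+\mathbf e_i)-U(j,y)\|^2. \tag{15}
$$
Each term depends only on $i$, $j$ and $\lfloor y/2\rfloor$. Lowering an odd coordinate $y_i$ by $1$ therefore removes its term and leaves the other terms unchanged.

Let $P:=\{(j,y)\in\Omega:\Psi(j,y)=s^2\}$. By (15), every point of $\Omega\setminus P$ has a neighbour with strictly smaller $\Psi$. The set $P$ is closed under lowering an odd coordinate of $y$, and it contains all points $(j,2z_l)$. It also contains the points $(j_l,z_l+z_{l+1})$ for $l<K-1$. Indeed, $z_l+z_{l+1}$ has exactly one odd coordinate, and the corresponding term of (15) vanishes by (14).

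*Breaking the ties on $P$.* Define a function $t(j,y)$, affine in $j$, by
$$
t(j,2z_l)=\begin{cases}-3l-j/N,&l\text{ even},\\-3l-1+j/N,&l\text{ odd},\end{cases}
\qquad t(j,z_l+z_{l+1})=-3l-2.
$$
For all other $y$, let $t(j,y)$ be the number of odd coordinates of $y$.

Every point of $P$ except $\hat\gamma:=(j_{K-1},2z_{K-1})$ has a neighbour in $P$ with smaller $t$:

- From $(j,2z_l)$ with $j\ne j_l$, move $j$ one step towards $j_l$.
- From $(j_l,2z_l)$ with $l<K-1$, move to $(j_l,z_l+z_{l+1})$.
- From $(j,z_l+z_{l+1})$, move to $(j,2z_{l+1})$.
- From any other point, lower an odd coordinate of $y$.

For $\eta>0$ put
$$
U_\eta(j,y)(k):=U(j,y)(k)+\eta\,\omega(y)\,t(k-\tfrac12,y)\,w_j(k),
$$
and define $\Psi_\eta$ from $U_\eta$ in the same way as $\Psi$ from $U$. As $\eta\to0$, the squared difference in the direction of $j$ is
$$
\sum_k\sigma_{k-j}^2\big(1+\eta\,t(k-\tfrac12,y)\big)^2=s^2+2\eta s^2t(j,y)+O(\eta^2).
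$$
Here we used that $t$ is affine and that $\sigma_k=\sigma_{1-k}$. On $P$, the remaining squared differences are $O(\eta^2)$. Hence
$$
\Psi_\eta=s^2+2\eta s^2t+O(\eta^2)\ \text{ on }P,\qquad \Psi_\eta=\Psi+O(\eta)\ \text{ on }\Omega.
$$
The grid is finite. So for small $\eta>0$, every point except $\hat\gamma$ has a neighbour with strictly smaller $\Psi_\eta$.

*Realization by matrices.* Keep only the coordinates $|k|\le k_0$, and put $D=\operatorname{diag}(\lambda_k)$. For each $y$, the truncated vector $U_\eta(j,y)$ has the form
$$
b(y)+D(D+\alpha_jI)^{-1}c(y)=(D+\alpha_jI)^{-1}\big(a(y)+\alpha_jb(y)\big),
$$
where $a=D(b+c)$. Take $k_0$ large and apply Lemma 7 to finite sets $\mathcal A,\mathcal B$. We obtain problems with exact data whose errors $u_\gamma-u_*$ approximate $U_\eta$ arbitrarily well on $\Omega$ and its successors. Then $(1-q)^2\psi^2$ approximates $\Psi_\eta$. The finitely many strict inequalities above persist, and thus $L_{\min}=\{\hat\gamma\}$.

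At the point $(j,y)=(0,0)$ we have $U=0$, and at its successors $\|U\|\le s$. On the other hand, $U(\hat\gamma)=Kw_N$. Choose first $\eta$ and then the approximation error small. The error $e(\hat\gamma)$ is then arbitrarily close to $K\|w_N\|$. At $(j,y)=(0,0)$, the values of $\bar e$ and of $e_1=e$ are arbitrarily close to $s$ and $0$, respectively. Since $K\ge2^{1-d}M$ and $\sqrt{72}<9$, estimate (13) gives (12). ∎

## 5. Consequences for heuristic rules

For $1/2\le q<1$ and $\alpha_0\ge2\alpha_N$, Theorems 5 and 8 give
$$
\frac{2^{1-d}}9\le\frac{(1-q)\,C(\Omega)}{M\sqrt n}\le16\sqrt d\;G. \tag{16}
$$
For two parameters this determines $C(\Omega)$ up to an absolute constant, uniformly in $q$ and in the two side lengths of the grid. If $q$ is fixed and $M_i=N+1$ for all $i$, then $M\asymp(\ln\kappa)^{d-1}$ and $n\asymp\ln\kappa$ with $\kappa=\alpha_0/\alpha_N$. This gives the orders stated in the introduction.

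**Remark 9.** Refining the grid makes the worst case worse. On a fixed interval, the constant in (1) tends to $1+\ln\kappa$ as $q\to1$. On a fixed box with $M_i=N+1$ and $\kappa\ge2$, estimate (16) gives $C(\Omega)\asymp(1-q)^{-d}$. The lower bound is unchanged if $\bar e$ is formed from $e_1$, since the examples have exact data.

**Remark 10.** The conclusion of Theorem 8 consists of finitely many strict inequalities between continuous functions of $A$, $L_i$, $u_*$ and $f$. It therefore holds on an open set of problems, and in particular for all sufficiently small noise, whatever its direction. In these problems the global minimizer of $\psi$, the end of any descent, and the output of any rule that selects from $L_{\min}$ all equal $\hat\gamma$.

To conclude, the local-minimizer theorem of [9, 10] extends to several parameters with two changes. The reference error has to include the successors of a grid point, and the exponent of the logarithm becomes $d-1/2$. By Remark 6, commuting operators cannot produce a loss of this order.

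Two questions remain open here. We have not removed the factor $(\ln\ln\kappa)^2$ for $d\ge3$. Also, our examples use the freedom, allowed in (1), to take $\alpha_0$ small relative to $\|A\|^2$, and we have not proved the lower bound under the additional restriction $\alpha_0=\|A\|^2$.
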